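\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.05in]{geometry}
\newcommand{\tr}{^{\sf T}}
\newcommand{\m}[1]{{\bf{#1}}}
\newcommand{\C}[1]{{\mathcal{#1}}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Subexponential Messages Cannot Beat a Tuned Augmented Lagrangian Method on High-Dimensional Equality-Coupled Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small\bf Abstract.}
We determine how far the ergodic bound of the double-penalty relaxed augmented Lagrangian method of Bai, Jia and Peng can be improved for multi-block convex problems with equality constraints and bounded blocks. Fix any coupling matrix and let it act on matrix variables with $d$ columns. Each block knows its own data, has unlimited computing power, and broadcasts an arbitrary message in each of $T$ rounds. If the message length is superlinear and subexponential in $d$, then the minimax value of the objective gap plus the weighted constraint violation tends to $C/(2(T+1))$ as $d\to\infty$. Here $C$ is an explicit maximum of a sum of nuclear norms. Their method approaches this value once it is given tuned block metrics, a free dual step and relaxation factor $2$. Their harmonic dual step loses nothing for two blocks; for $p$ blocks it can lose a factor of order $\sqrt p$, and no more. The lower bound covers randomized protocols and uses no oracle or linear-span assumption.

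\section{Introduction}

Building on the balanced Augmented Lagrangian Method (ALM) of He and Yuan \cite{HY21}, Bai, Jia and Peng \cite{BJP} proposed a relaxed ALM with two primal penalties. Its parallel version, PD-rALM, applies to the separable convex problem
\begin{equation}\label{prob}
\theta^*=\min\Big\{\theta(\m x):=\sum_{i=1}^p\theta_i(\m x_i)\ \Big|\ A\m x:=\sum_{i=1}^pA_i\m x_i=b,\ \m x_i\in\C X_i\Big\}.
\end{equation}
They also allow inequality constraints, which we do not treat. We fix a nonzero matrix $A=[A_1,\ldots,A_p]$ with $A_i\in\C R^{m\times n_i}$, put $n=\sum_in_i$, and take $\m x_i\in\C R^{n_i\times d}$ and $b\in\C R^{m\times d}$. Thus $A$ describes how the blocks are coupled, while $d$ describes their size. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the spectral and nuclear norms, and $\|\m w\|_H^2=\langle\m w,H\m w\rangle$ for $H\succeq\m 0$.

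Fix also $D_1,\ldots,D_p,\eta>0$. An \emph{instance} is a feasible problem (\ref{prob}) in which each $\theta_i$ is real-valued and convex, and each $\C X_i$ is a closed convex subset of $\{\|\m x_i\|\le D_i\}$. As in \cite[Corollary 2.1]{BJP}, the error of a point $\m x\in\prod_i\C X_i$ is
\[
\Err(\m x)=\theta(\m x)-\theta^*+\eta\|A\m x-b\|.
\]
It dominates both $|\theta(\m x)-\theta^*|$ and $\frac\eta2\|A\m x-b\|$ when there is a Lagrange multiplier of norm at most $\eta/2$. The analysis in \cite{BJP} gives $\Err=\C O(1/T)$ for an average of the iterates, with a constant that depends on many free parameters. We ask what the best constant is for the given $A$, and whether any other way of coordinating the blocks could do better.

To make the second question precise, a \emph{$(T,B)$-protocol} is defined as follows. The data $A,b,D_i,\eta$ and a random seed are public, and only block $i$ knows $(\theta_i,\C X_i)$. In each of $T\ge0$ rounds, all blocks simultaneously broadcast strings of $B\ge1$ bits. At the end, block $i$ outputs a point $\widehat{\m x}_i\in\C X_i$. Messages and outputs are arbitrary measurable functions of the public data, the block's own data and all earlier rounds. A central coordinator would add nothing, since every block can simulate it. A Gauss--Seidel sweep counts as $p$ rounds. The minimax error is
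\[
\C E_d(T,B)=\inf_{(T,B)\text{-protocols}}\ \sup_{\text{instances}}\ \EE\,\Err(\widehat{\m x}).
\]

The method that turns out to be optimal is PD-rALM with a free dual step, which we call \textbf{FS-rALM}. We say that $M=\operatorname{diag}(M_1,\ldots,M_p)\succ\m0$, $s>0$ and $\tau_1,\ldots,\tau_p>0$ are \emph{admissible} if
\begin{equation}\label{adm}
M\succeq sA\tr A\qquad\text{and}\qquad x\tr Mx\le\sum_i\tau_i\|x_i\|^2\quad\text{for all }x\in\ker A.
\end{equation}
\begin{center}
\fbox{\parbox{0.94\textwidth}{
\[
\begin{array}{l}
\textbf{Choose }\text{admissible }(M,s,\tau)\text{ and }\gamma\in(0,2];\\[2pt]
\textbf{Initialize }\m x^0=\arg\min\big\{\sum_i\tau_i\|\m x_i\|^2\mid A\m x=b\big\},\ \lambda^0=\m0;\\[2pt]
\textbf{For }k=0,1,\ldots,T\\[2pt]
\quad\widetilde{\m x}_i^k=\arg\min\limits_{\m x_i\in\C X_i}\theta_i(\m x_i)-\langle\lambda^k,A_i\m x_i\rangle+\frac12\|\m x_i-\m x_i^k\|^2_{M_i},\quad i=1,\ldots,p;\\[2pt]
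\quad\widetilde\lambda^k=\lambda^k-s\big[A(2\widetilde{\m x}^k-\m x^k)-b\big];\\[2pt]
\quad\m w^{k+1}=\m w^k+\gamma(\widetilde{\m w}^k-\m w^k),\quad\text{where }\m w=(\m x;\lambda);\\[2pt]
\textbf{Output }\m x_T=\frac1{T+1}\sum_{k=0}^T\widetilde{\m x}^k.
\end{array}
\]}}
\end{center}
Only $\widetilde{\m x}^0,\ldots,\widetilde{\m x}^{T-1}$ have to be broadcast, so the method uses $T$ rounds. The iteration of PD-rALM is the special case
\begin{equation}\label{harm}
M_i=r_iA_i\tr A_i+Q_i,\qquad s=\Big(\sum_i\frac1{r_i}\Big)^{-1},\qquad r_i>0,\quad Q_i\succ\m0,\quad\gamma<2,
\end{equation}
for which $M\succeq sA\tr A$ follows from the Cauchy--Schwarz inequality.

Our results are expressed through two constants. Let $\C U$ be the set of matrices $U=(U_1;\ldots;U_p)$ with $\sum_iA_iU_i=\m0$ and $\|U_i\|\le D_i$, and define
\begin{equation}\label{const}
C=\max_{U\in\C U,\ \|V\|\le\eta}\ \sum_{i=1}^p\|V\tr A_iU_i\|_*,\qquad
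C_h=\eta\max_{U\in\C U}\ \sum_{i=1}^p\|A_iU_i\|.
\end{equation}
The matrices $U$ and $V$ may have any numbers of columns. Only $UU\tr$ and $VV\tr$ matter, so $n$ and $m$ columns suffice and the maxima are attained. The contributions are as follows.
\begin{itemize}
\item For every $A$ and $T$, if $B_d/d\to\infty$ and $(\ln B_d)/d\to0$, then
\[
\lim_{d\to\infty}\C E_d(T,B_d)=\frac{C}{2(T+1)}
\]
(Corollary \ref{exact}). FS-rALM with $\gamma=2$ comes arbitrarily close to this value with $\C O(d)$ bits per message. In this regime, no use of adaptive metrics, Bregman distances, second-order information or longer messages can improve its worst-case error.
\item The lower bound is quantitative. It holds up to a factor $1-\epsilon$, with probability $1-\epsilon$, once $d\ge K(T+1)^4\ln(2B)$, where $K$ does not depend on $T$ or $B$ (Theorem \ref{lower}).
\item With the harmonic step (\ref{harm}), the constant $C$ is replaced by $C_h$. We prove the sharp comparison $C\le C_h\le\sqrt{\min\{p-1,m\}}\,C$ (Theorem \ref{compare}). For two blocks, tuned PD-rALM therefore approaches the limit above as $\gamma\to2$. For many blocks and $2(T+1)\ge p^2$, the loss occurs in the iterates themselves, up to a factor $16$ (Theorem \ref{slow}).
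\end{itemize}

Earlier lower bounds of this kind restrict how a method uses the data. Ouyang and Xu \cite{OX} treat first-order methods on a specially chosen matrix. Woodworth and Srebro \cite{WS} and Woodworth et al.\ \cite{WWS} obtain the order $1/T$ for proximal oracles. The bounds for networks and coupled constraints in \cite{SBB,YRK} concern linear-span methods on worst-case graphs and matrices. All of these hold up to constant factors. The closest work is that of Arjevani and Shamir \cite{AS}, who allow unlimited local computation. Their multi-round bounds require a span-type assumption. Without it they treat one round, and they ask for assumption-free bounds for several rounds. Corollary \ref{finite} gives such bounds for the Lipschitz convex and smooth convex classes. In communication complexity, \cite{TL,VWW} bound the total number of bits, and \cite{AKZ} trades rounds against bits for solving planar linear programs exactly. We know of no earlier result that identifies the minimax error of unrestricted protocols for (\ref{prob}).

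Several ingredients are borrowed. The convergence inequality is the one in \cite{BJP}; see also \cite{CP} for relaxation and \cite{PC} for diagonal preconditioning. Chains of random directions with a small tolerance appear in \cite{WS}. Hiding one relevant item among many is the idea behind pointer chasing and round elimination \cite{NW,MNSW}, and our one-sided estimate for transcripts is in the spirit of Razborov's argument for set disjointness \cite{Raz}. The new ingredients are a splitting of Gaussian matrices, adapted to $A$, that produces the nuclear norms in (\ref{const}), and a simulation lemma that turns it into a communication bound without loss in the constant.

Section \ref{S2} proves the upper bound and Section \ref{S3} the lower bound. Section \ref{S4} studies the harmonic step. Section \ref{S5} evaluates the bounds for couplings that arise in machine learning. The appendix gives slow instances for PD-rALM.

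\section{Convergence analysis of FS-rALM}\label{S2}
\subsection{Variational characterization of the constant}

For admissible parameters, put $v(M,s,\tau)=\frac12\big(\sum_i\tau_iD_i^2+\eta^2/s\big)$.

\begin{lemma}\label{dual}
The infimum of $v(M,s,\tau)$ over all admissible parameters equals $C$.
\end{lemma}
Proof. We first recall Alberti's formula \cite{Alb}: for matrices $X,Y$ with the same number of rows,
\begin{equation}\label{alb}
\inf_{M\succ\m0}\tfrac12\big(\langle M,XX\tr\rangle+\langle M^{-1},YY\tr\rangle\big)=\|Y\tr X\|_*.
\end{equation}
Indeed, $\|Y\tr X\|_*\le\|M^{-1/2}Y\|\,\|M^{1/2}X\|$ gives one inequality. For the other, let $S=XX\tr+\epsilon\m I$, $R=YY\tr+\epsilon\m I$ and $M=S^{-1/2}(S^{1/2}RS^{1/2})^{1/2}S^{-1/2}$. Then $\langle M,S\rangle=\langle M^{-1},R\rangle=\Tr(S^{1/2}RS^{1/2})^{1/2}$, which tends to $\|Y\tr X\|_*$ as $\epsilon\to0$.

Now consider the compact convex sets
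\[
\C S=\{S\succeq\m0\mid AS=\m0,\ \Tr S_{ii}\le D_i^2\ \forall i\},\qquad
\C L=\{\Lambda\succeq\m0\mid\Tr\Lambda\le\eta^2\},
\]
which consist of the matrices $UU\tr$ and $VV\tr$ allowed in (\ref{const}). For block diagonal $M\succ\m0$, let
\[
\Phi(M;S,\Lambda)=\tfrac12\sum_i\big(\langle M_i,S_{ii}\rangle+\langle M_i^{-1},A_i\tr\Lambda A_i\rangle\big).
\]
This function is continuous, convex in $M$ and linear in $(S,\Lambda)$. Sion's minimax theorem and (\ref{alb}), applied to each block, give
\[
\inf_M\max_{\C S\times\C L}\Phi=\max_{\C S\times\C L}\inf_M\Phi=C.
\]
It remains to evaluate the maximum for fixed $M$. We have $\max_{\C L}\langle\Lambda,AM^{-1}A\tr\rangle=\eta^2\|AM^{-1}A\tr\|_2$, which is the least value of $\eta^2/s$ permitted by (\ref{adm}). Next, dualize the $p$ trace constraints of $\C S$ over the cone $\{S\succeq\m0,\ AS=\m0\}$. They hold strictly at $S=\m0$, so
\begin{equation}\label{lag}
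\max_{S\in\C S}\langle M,S\rangle=\inf\Big\{\sum_i\tau_iD_i^2\ \Big|\ \tau_i>0\text{ satisfy the second condition in (\ref{adm})}\Big\}.
\end{equation}
Hence $\max_{\C S\times\C L}\Phi=\inf_{s,\tau}v(M,s,\tau)$. \qed

By a Schur complement, minimizing $v$ is a semidefinite program in $(M,1/s,\tau)$. It involves neither $d$ nor $T$.

\subsection{Convergence rate}

\begin{theorem}\label{upper}
On every instance, FS-rALM satisfies
\begin{equation}\label{rate}
\Err(\m x_T)\le\frac{v(M,s,\tau)}{\gamma(T+1)}.
\end{equation}
Moreover, for every $T$ and $\epsilon>0$ there is a constant $K$, independent of $d$, such that $\C E_d(T,B)\le\frac{C}{2(T+1)}+\epsilon$ whenever $B\ge Kd$.
\end{theorem}
Proof. By (\ref{adm}), $H=\left[\begin{smallmatrix}M&A\tr\\A&\m I/s\end{smallmatrix}\right]\succeq\m0$. Let $\m x^*$ solve (\ref{prob}), and let $\m w=(\m x^*;\lambda)$ with $\|\lambda\|\le\eta$. The optimality conditions of the subproblems and the dual update give
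\begin{align*}
\theta(\widetilde{\m x}^k)-\theta^*-\langle\widetilde\lambda^k,A\widetilde{\m x}^k-b\rangle
&\le\big\langle\widetilde{\m x}^k-\m x^*,\,M(\m x^k-\widetilde{\m x}^k)+A\tr(\lambda^k-\widetilde\lambda^k)\big\rangle,\\
\langle\widetilde\lambda^k-\lambda,A\widetilde{\m x}^k-b\rangle
&=\big\langle\widetilde\lambda^k-\lambda,\,A(\m x^k-\widetilde{\m x}^k)+\tfrac1s(\lambda^k-\widetilde\lambda^k)\big\rangle.
\end{align*}
The right-hand sides add up to $\langle\widetilde{\m w}^k-\m w,H(\m w^k-\widetilde{\m w}^k)\rangle$. The relaxation step gives
\[
\|\m w^k-\m w\|_H^2-\|\m w^{k+1}-\m w\|_H^2=2\gamma\langle\widetilde{\m w}^k-\m w,H(\m w^k-\widetilde{\m w}^k)\rangle+\gamma(2-\gamma)\|\m w^k-\widetilde{\m w}^k\|_H^2.
\]
Therefore
\begin{equation}\label{step}
\theta(\widetilde{\m x}^k)-\theta^*-\langle\lambda,A\widetilde{\m x}^k-b\rangle\le\frac{\|\m w^k-\m w\|_H^2-\|\m w^{k+1}-\m w\|_H^2}{2\gamma}.
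\end{equation}
Since $A(\m x^*-\m x^0)=\m0$, we have $\|\m w^0-\m w\|_H^2=\|\m x^*-\m x^0\|_M^2+\|\lambda\|^2/s$. By (\ref{adm}) and Pythagoras' theorem in the $\tau$-weighted norm,
\[
\|\m x^*-\m x^0\|_M^2\le\sum_i\tau_i\|\m x_i^*-\m x_i^0\|^2\le\sum_i\tau_i\|\m x_i^*\|^2\le\sum_i\tau_iD_i^2.
\]
So $\|\m w^0-\m w\|_H^2\le2v$. Summing (\ref{step}), using convexity and maximizing over $\lambda$ proves (\ref{rate}).

For the second claim, take $\gamma=2$ and $v\le C+\epsilon$, as Lemma \ref{dual} allows. For $0<\rho\le1$, the ball $\{\|\m x_i\|\le D_i\}$ has a $\rho D_i$-net with at most $(3/\rho)^{n_id}$ points. Block $i$ broadcasts the net point nearest to $\widetilde{\m x}_i^k$, and all blocks compute $\m w^{k+1}$ from these rounded points. The output is still the average of the unrounded points, so it lies in $\prod_i\C X_i$.

Inequality (\ref{step}) now holds with $\m w^{k+1}$ replaced by the result $\bar{\m w}^{k+1}$ of an exact step from $\m w^k$. The update is a linear function of $(\m w^k,\widetilde{\m x}^k,b)$ whose norm does not depend on $d$, and $\m x^0,\widetilde{\m x}^k,b$ are bounded in terms of $A$, the $D_i$ and $\tau$. Hence, for $k\le T$, the iterates are bounded and $\|\m w^{k+1}-\bar{\m w}^{k+1}\|=\C O(\rho)$, uniformly in $d$ and in the instance. The telescoping sum changes by $\C O(\rho)$, and it suffices to take $\rho$ small. \qed

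\section{Lower bound for arbitrary protocols}\label{S3}

In our hard instances each block holds a chain of linear inequalities, and each link is hidden among many irrelevant ones. A block can recognize its next link from what the other blocks know, but not from what it knows itself. We first show that such a chain can be followed by only one link per round.

\subsection{Hiding a chain}

\begin{lemma}\label{plant}
Let $L$ be a list of $N$ independent samples from a law $\nu$, and let $E$ be an event of probability $a>0$. Let $J$ be uniform on $\{1,\ldots,N\}$ and independent of $(L,E)$, and put $h(z)=\PP(E\mid L_J=z)/a$. Then
\[
\int(1-h)_+\,d\nu\le\sqrt{\frac{\ln(1/a)}{2N}}.
\]
\end{lemma}
Proof. Let $\mu$ be the law of $L$ given $E$, with marginals $\mu_j$. Its density with respect to $\nu^{\otimes N}$ is at most $1/a$. The law of $L_J$ given $E$ is $h\nu=\frac1N\sum_j\mu_j$. Relative entropy is convex, and it is superadditive with respect to a product measure, so
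\[
\KL(h\nu\,\|\,\nu)\le\frac1N\sum_j\KL(\mu_j\|\nu)\le\frac1N\KL(\mu\|\nu^{\otimes N})\le\frac{\ln(1/a)}N.
\]
The integral in the statement is the total variation distance between $h\nu$ and $\nu$. Pinsker's inequality completes the proof. \qed

Let $z=(z_{i,t})$, $1\le i\le p$, $0\le t\le T+1$, be an array of random matrices, and let $\nu_{i,t}$ be the law of $z_{i,t}$. Assume that
\begin{equation}\label{ind}
z_{i,t}\ \text{ is independent of }\ \C F_{i,t}:=\big(z_{i,t-1},\ (z_{j,u})_{j\le p,\,u\le t-2}\big)\qquad(1\le i\le p,\ 1\le t\le T+1).
\end{equation}
For $1\le t\le T$, form a list $L_{i,t}$ of length $N$ by placing $z_{i,t}$ at a uniformly random position and filling the other positions with samples from $\nu_{i,t}$, called \emph{decoys}. All positions and decoys are independent of each other and of $z$. The input of block $i$ is $I_i=(z_{i,0},L_{i,1},\ldots,L_{i,T})$.

\begin{lemma}\label{chain}
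Run a deterministic protocol with $T$ rounds of $B$-bit messages on these inputs, and let $\widehat{\m x}$ be its output. Then the law of $(z,\widehat{\m x})$ is within total variation distance
\[
\Delta=pT\sqrt{2T(B+1)/N}
\]
of a law under which $z$ has its original distribution and, for each $i$, $\widehat{\m x}_i$ is independent of $z_{i,T+1}$. Under the second law, $\widehat{\m x}_i$ is either $\m0$ or a possible output of block $i$.
\end{lemma}
Proof. \emph{Step 1: the true law.} For a set $R$ of inputs of block $i$ and $0\le t\le T$, let $a_{i,t}(R)$ be the probability of $R$ in the following experiment. The values $z_{i,0},\ldots,z_{i,t}$ are fixed, the first $t$ lists are formed from them as above, and the later lists consist entirely of independent samples. Thus $a_{i,t}(R)$ is a function of $z_{i,0},\ldots,z_{i,t}$.

Let $\pi=(\pi_{i,t})$ be a transcript. Let $R_{i,t}$ be the set of inputs on which block $i$ sends $\pi_{i,u}$ after hearing the first $u-1$ rounds of $\pi$, for every $u\le t$. The set $R_{i,0}$ contains all inputs. Because messages are simultaneous, $R_{i,t}$ depends only on $\pi_{i,t}$ and the rounds before $t$. The transcript equals $\pi$ exactly when $I_i\in R_{i,T}$ for all $i$. Given $z$, the inputs are independent, so
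\begin{equation}\label{true}
\PP(\pi\mid z)=\prod_ia_{i,T}(R_{i,T}).
\end{equation}

\emph{Step 2: a simulated law.} Define $\QQ$ by drawing $z$ and then, for $t=1,\ldots,T$, drawing each $\pi_{i,t}$ with a fresh seed according to the probabilities
\[
q_{i,t}=\frac{a_{i,t-1}(R_{i,t})}{a_{i,t-1}(R_{i,t-1})}.
\]
They sum to one, since the sets $R_{i,t}$ for the different values of $\pi_{i,t}$ partition $R_{i,t-1}$. If the denominator vanishes, use $q_{i,t}=2^{-B}$. By induction, the first $t$ rounds are a function of the seeds and $(z_{j,u})_{j\le p,\,u\le t-1}$. Consequently the tuple
\[
\C H_{i,t}=\big(\text{rounds before }t,\ \pi_{i,t},\ z_{i,0},\ldots,z_{i,t-1}\big)
\]
is a function of the seeds and $\C F_{i,t}$. By (\ref{ind}), it is independent of $z_{i,t}$ under $\QQ$.

\emph{Step 3: comparison.} Put $h_{i,t}=a_{i,t}(R_{i,t})/a_{i,t-1}(R_{i,t})$, with value $0$ if the denominator vanishes. Let $\Gamma_{i,t}$ be the event that $h_{i,u}\ge\frac12$ for all $1\le u<t$. It is determined by $\C H_{i,t}$. On this event, $\QQ$-almost surely, the ratios telescope to
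\begin{equation}\label{tele}
a_{i,t-1}(R_{i,t})=\prod_{u\le t}q_{i,u}\prod_{u<t}h_{i,u}\ge2^{-T}\prod_{u\le t}q_{i,u}>0.
\end{equation}
A $B$-bit message has entropy at most $B\ln2$, so $\EE_\QQ\ln(1/q_{i,u})\le B\ln2$. It follows that
\[
\EE_\QQ\big[\m 1_{\Gamma_{i,t}}\ln\big(1/a_{i,t-1}(R_{i,t})\big)\big]\le T(B+1).
\]
Condition on $\C H_{i,t}$. Then $R_{i,t}$ is fixed and $z_{i,t}$ still has law $\nu_{i,t}$. As a function of $z_{i,t}$, the ratio $h_{i,t}$ is the function $h$ of Lemma \ref{plant} for the $t$-th list and the event $\{I_i\in R_{i,t}\}$, in the experiment that defines $a_{i,t-1}$. That lemma and Jensen's inequality give
\begin{equation}\label{small}
\EE_\QQ\big[\m 1_{\Gamma_{i,t}}(1-h_{i,t})_+\big]\le\sqrt{T(B+1)/(2N)}.
\end{equation}
We next claim that, $\QQ$-almost surely,
\begin{equation}\label{ratio}
\Big(1-\frac{\PP(\pi\mid z)}{\QQ(\pi\mid z)}\Big)_+\le2\sum_{i,t}\m 1_{\Gamma_{i,t}}(1-h_{i,t})_+.
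\end{equation}
If some $h_{i,t}<\frac12$, the first such $t$ for that $i$ makes the right-hand side exceed one. Otherwise every $\Gamma_{i,t}$ holds. Then (\ref{true}) and (\ref{tele}) show that the ratio on the left is $\prod_{i,t}h_{i,t}$, which is at least $1-\sum_{i,t}(1-h_{i,t})_+$. This proves (\ref{ratio}). The $\QQ$-expectation of its left-hand side is the total variation distance between the two laws of $(z,\pi)$. By (\ref{small}), this distance is at most $\Delta$.

\emph{Step 4: outputs.} Under $\PP$, given $(z,\pi)$, the inputs are independent, and $I_i$ has law $a_{i,T}(\,\cdot\cap R_{i,T})/a_{i,T}(R_{i,T})$. The output $\widehat{\m x}_i$ is a function of $I_i$ and $\pi$. Generate outputs under $\QQ$ by the same rule, with $\widehat{\m x}_i=\m0$ if the denominator vanishes. This does not increase the total variation distance. The rule uses only $\pi$, $z_{i,0},\ldots,z_{i,T}$ and a fresh seed. Under $\QQ$, therefore, $\widehat{\m x}_i$ is a function of $\C F_{i,T+1}$ and seeds, and so it is independent of $z_{i,T+1}$. \qed

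\subsection{Hard instances and the exact complexity}

\begin{theorem}\label{lower}
For every $\epsilon\in(0,1)$ there is $K=K(A,D_1,\ldots,D_p,\eta,\epsilon)$ with the following property. If $d\ge K(T+1)^4\ln(2B)$, then there is a distribution over instances with $\theta=0$ and $b=\m0$ on which every $(T,B)$-protocol satisfies
\[
\Err(\widehat{\m x})\ge(1-\epsilon)\frac{C}{2(T+1)}\qquad\text{with probability at least }1-\epsilon.
\]
\end{theorem}
Proof. We may assume $C>0$. The distribution will not depend on the protocol, so we may also fix the protocol's seed. Constants in $\C O(\cdot)$ depend only on the arguments of $K$.

\emph{Step 1: splitting each block.} Take a maximizer of the first problem in (\ref{const}) with $n$ and $m$ columns, multiply both matrices by $1-\epsilon/4$, and call the result $(U,V)$. Then
\[
c_i:=\tfrac12\|V\tr A_iU_i\|_*\qquad\text{satisfy}\qquad\sum_ic_i\ge(1-\epsilon/2)\,C/2.
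\]
Pad with zeros to obtain $\bar U_i=[U_i,\m0]$ and $\bar V=[\m0,V]$, each with $n+m$ columns, and put $F_i=A_i\tr\bar V$. The matrix
\[
\bar U_i\tr F_i=\begin{bmatrix}\m0&U_i\tr A_i\tr V\\\m0&\m0\end{bmatrix}
\]
has a symmetric part whose nonzero eigenvalues are $\pm\frac12$ times the nonzero singular values of $V\tr A_iU_i$. Let $P_i$ be the orthogonal projector onto the positive eigenspaces of this symmetric part. Then
\begin{equation}\label{flux}
\langle F_iP_i,\bar U_i\rangle=c_i,\qquad\langle F_i(\m I-P_i),\bar U_i\rangle=-c_i.
\end{equation}

\emph{Step 2: the instance.} Let $G_0,\ldots,G_T\in\C R^{(n+m)\times d}$ have independent centered Gaussian entries of variance $1/(d(T+1))$, and let $G=\sum_tG_t$. With $G_{-1}=G_{T+1}=\m0$, define
\[
z_{i,t}=F_i(\m I-P_i)G_{t-1}+F_iP_iG_t,\qquad0\le t\le T+1.
\]
The tuple $\C F_{i,t}$ is a function of $G_0,\ldots,G_{t-2}$ and $P_iG_{t-1}$. The Gaussian matrices $P_iG_{t-1}$ and $(\m I-P_i)G_{t-1}$ are independent, so (\ref{ind}) holds. Also,
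\begin{equation}\label{sum}
\sum_{t=0}^{T+1}z_{i,t}=A_i\tr\bar\lambda,\qquad\text{where }\bar\lambda=\bar VG.
\end{equation}
Set
\[
N=\Big\lceil\frac{8p^2(T+1)^3(B+1)}{\epsilon^2}\Big\rceil,\qquad\delta=\frac{\epsilon C}{4p(T+1)(T+2)},
\]
so that $\Delta\le\epsilon/2$. Form the lists as before, and define
\[
\C X_i=\Big\{\m x_i\ \Big|\ \|\m x_i\|\le D_i,\ \ \langle z_{i,0},\m x_i\rangle\ge\frac{c_i}{T+1}-\delta,\ \ \langle y,\m x_i\rangle\ge-\delta\ \text{ for all }y\text{ in }L_{i,1},\ldots,L_{i,T}\Big\}.
\]
This set is a function of $I_i$, so Lemma \ref{chain} applies to the protocol. Wherever the protocol is undefined, for example if $\C X_i$ is empty, let the block send a fixed string and output $\m0$.

\emph{Step 3: feasibility.} The point $\bar{\m x}_i=\bar U_iG$ satisfies $A\bar{\m x}=\m0$. Since $\EE\,G_tG\tr=\m I/(T+1)$ for $0\le t\le T$, equation (\ref{flux}) gives
\[
\EE\langle z_{i,0},\bar{\m x}_i\rangle=\frac{c_i}{T+1},\qquad\EE\langle z_{i,t},\bar{\m x}_i\rangle=0\quad(1\le t\le T).
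\]
Moreover, $\EE\|\bar{\m x}_i\|^2\le(1-\epsilon/4)^2D_i^2$, $\EE\|\bar\lambda\|^2\le(1-\epsilon/4)^2\eta^2$ and $\EE\|z_{i,t}\|^2\le\|F_i\|^2/(T+1)$.

If $(X,Y)$ has $d$ independent, identically distributed, centered and jointly Gaussian pairs of columns, then $\operatorname{Var}\langle X,Y\rangle\le\frac3d\,\EE\|X\|^2\,\EE\|Y\|^2$. Put $W=\eta\max_i\|A_i\|_2D_i$, so that $\|F_i\|D_i\le W$. By Chebyshev's inequality, the conditions
\[
\|\bar\lambda\|\le\eta,\qquad\|\bar{\m x}_i\|\le D_i,\qquad\langle z_{i,t},\bar{\m x}_i\rangle\ge\EE\langle z_{i,t},\bar{\m x}_i\rangle-\delta\qquad(i\le p,\ 0\le t\le T)
\]
all hold except with probability $\C O(1/d)+3pW^2/(d\delta^2)=\C O((T+1)^4/d)$.

Now let $y$ be a decoy of block $i$, or $y=z_{i,T+1}$. For fixed $\m x_i$ with $\|\m x_i\|\le D_i$, the variable $\langle y,\m x_i\rangle$ is centered Gaussian with variance at most $W^2/(d(T+1))$. Hence
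\begin{equation}\label{tail}
\PP\big(\langle y,\m x_i\rangle<-\delta\big)\le\omega:=\exp\Big(-\frac{d(T+1)\delta^2}{2W^2}\Big).
\end{equation}
The decoys are independent of $\bar{\m x}$. So the event
\[
\Omega=\big\{\|\bar\lambda\|\le\eta\text{ and }\bar{\m x}_i\in\C X_i\text{ for all }i\big\}
\]
fails with probability at most $\C O((T+1)^4/d)+pTN\omega$. On $\Omega$ the problem is feasible.

\emph{Step 4: the error.} Let $\Omega'$ be the event that $\langle z_{i,T+1},\widehat{\m x}_i\rangle\ge-\delta$ for all $i$. By Lemma \ref{chain} and (\ref{tail}), it fails with probability at most $\Delta+p\omega$. On $\Omega\cap\Omega'$, the inclusion $\widehat{\m x}_i\in\C X_i$ and (\ref{sum}) yield
\[
\eta\|A\widehat{\m x}\|\ge\langle\bar\lambda,A\widehat{\m x}\rangle=\sum_{i=1}^p\sum_{t=0}^{T+1}\langle z_{i,t},\widehat{\m x}_i\rangle\ge\frac{\sum_ic_i}{T+1}-p(T+2)\delta\ge(1-\epsilon)\frac C{2(T+1)}.
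\]
Under the assumption on $d$, $\ln(1/\omega)$ is at least a positive constant times $K(T+1)\ln(2B)$, whereas $\ln(pTN+p)=\C O((T+1)\ln(2B))$. For large $K$, the failure probabilities other than $\Delta$ therefore add up to at most $\epsilon/2$. Take as the distribution the law of the problem conditioned on $\Omega$. Then $\PP(\Omega'\mid\Omega)\ge\PP(\Omega\cap\Omega')\ge1-\epsilon$. \qed

\begin{corollary}\label{exact}
If $B_d/d\to\infty$ and $(\ln B_d)/d\to0$, then $\C E_d(T,B_d)\to\frac C{2(T+1)}$ for every fixed $T\ge0$.
\end{corollary}
Proof. The error is nonnegative when $\theta=0$. So Theorem \ref{lower} gives $\C E_d(T,B_d)\ge(1-\epsilon)^2C/(2(T+1))$ for all large $d$. Combine this with Theorem \ref{upper} and let $\epsilon\to0$. \qed

\begin{remark}
The hard instances have the Lagrange multiplier $\m0$. Assuming a saddle-point, as \cite{BJP} does, or bounding its multiplier leaves Corollary \ref{exact} unchanged.
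\end{remark}

\begin{remark}
The exponential restriction on $B$ in Theorem \ref{lower} is necessary. With $\lceil(3/\rho)^{n_id}\rceil$ bits, block $i$ can announce all points of a $\rho D_i$-net that lie within $\rho D_i$ of $\C X_i$. The blocks then agree on an announced tuple of least residual and project it onto their sets. When $\theta=0$, this gives error $\C O(\rho)$ in one round.
\end{remark}

\section{The cost of the harmonic dual step}\label{S4}

We now return to PD-rALM, started at the point $\m w^0$ given in Section 1.

\begin{theorem}\label{compare}
For every $\epsilon>0$ there are $r_i>0$, $Q_i\succ\m0$ and $\tau_i>0$ such that PD-rALM satisfies $\Err(\m x_T)\le\frac{C_h+\epsilon}{\gamma(T+1)}$ for all instances, all $T$ and all $\gamma\in(0,2)$. Moreover, for $p\ge2$,
\begin{equation}\label{cmp}
C\le C_h\le\sqrt{\min\{p-1,m\}}\;C,
\end{equation}
and for every $p\ge2$ and $m\ge1$ the second inequality is an equality for some data with $C>0$.
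\end{theorem}
Proof. Sion's theorem gives
\[
\inf_{r_i>0}\ \max_{S\in\C S}\ \frac12\sum_i\Big(r_i\langle A_i\tr A_i,S_{ii}\rangle+\frac{\eta^2}{r_i}\Big)=\max_{S\in\C S}\ \eta\sum_i\langle A_i\tr A_i,S_{ii}\rangle^{1/2}=C_h.
\]
Choose nearly optimal $r_i$, let $Q_i$ be a small multiple of $\m I$, and choose $\tau$ by (\ref{lag}). Then $v\le C_h+\epsilon$, and (\ref{rate}) proves the first claim.

The inequality $\|V\tr Y\|_*\le\|V\|\,\|Y\|$ gives $C\le C_h$. Taking $V=\eta\m I/\sqrt m$ and using $\|Y\|_*\ge\|Y\|$ gives $C_h\le\sqrt m\,C$.

For the remaining bound, assume $C_h>0$ and let $U$, with $n$ columns, attain it. Put $Y_i=A_iU_i$ and $y_i=\|Y_i\|$, and discard the indices with $y_i=0$. Since $\sum_iY_i=\m0$, these matrices span a space of dimension at most $p-1$. Hence there are unit vectors $g_i\in\C R^{p-1}$ with $\langle Y_i,Y_j\rangle=y_iy_j\langle g_i,g_j\rangle$. The matrices $O_i=g_i\tr\otimes\m I_n$ satisfy $O_iO_j\tr=\langle g_i,g_j\rangle\m I_n$. Thus $Z=\sum_iY_iO_i$ obeys
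\[
\|Z\|^2=\sum_{i,j}y_iy_j\langle g_i,g_j\rangle^2=\Big\|\sum_iy_ig_ig_i\tr\Big\|^2\ge\frac{(\sum_iy_i)^2}{p-1}.
\]
Take $V=\eta Z/\|Z\|$. Since $\|O_i\|_2=1$,
\[
C\ge\sum_i\|V\tr Y_i\|_*\ge\sum_i\Tr(V\tr Y_iO_i)=\eta\|Z\|\ge C_h/\sqrt{p-1}.
\]

For sharpness, first let $m=p-1$, $n_i=1$ and $D_i=D$. Let the columns $A_i$ be the unit vertices of a regular simplex centered at the origin. Then $\ker A$ is spanned by the all-ones vector, so all $U_i$ are the same row vector and $C_h=p\eta D$. Since $\sum_iA_iA_i\tr=\frac p{p-1}\m I$,
\[
C=D\max_{\|V\|\le\eta}\sum_i\|V\tr A_i\|\le D\max_{\|V\|\le\eta}\Big(p\sum_i\|V\tr A_i\|^2\Big)^{1/2}=\frac{p\eta D}{\sqrt{p-1}}.
\]
For other $(p,m)$, use a simplex with $\min\{p-1,m\}+1$ vertices and add zero rows or zero blocks. \qed

When $C>0$, the guarantee $C_h/(\gamma(T+1))$ can therefore be improved in high dimension by the factor $(2/\gamma)(C_h/C)$, and by no larger factor, with subexponential messages.

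\section{Applications in machine learning}\label{S5}

\subsection{Matrix decomposition and sharing}

The constraint $\m x_1+\cdots+\m x_p=b$ corresponds to $m=n_i=1$ and $A_i=1$, with $d$ the number of entries of $b$. By (\ref{cmp}), $C=C_h$. Vectors of prescribed lengths can sum to zero exactly when no length exceeds the sum of the others. Hence
\[
C=\eta\min\Big\{\sum_iD_i,\ 2\Big(\sum_iD_i-\max_iD_i\Big)\Big\}.
\]
For $p=2$, which is the constraint of robust principal component analysis, the limiting minimax error is $\eta\min\{D_1,D_2\}/(T+1)$. With tuned penalties and the value $\gamma=1.75$ used for that problem in \cite{BJP}, PD-rALM comes arbitrarily close to $8/7$ times this error in its guarantee. These statements concern all convex objectives under this constraint. They are not lower bounds for the particular nuclear-norm and $\ell_1$ objective.

\subsection{Consensus and distributed learning}

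Let $A$ be the oriented edge--vertex incidence matrix of a connected graph with $p$ vertices and edge set $E$. Let $n_i=1$ and $D_i=D$. Again all $U_i$ coincide. Writing $\|V\tr A_i\|=\max_{\|g_i\|=1}\langle V,A_ig_i\tr\rangle$ and maximizing over $V$ first, we obtain
\[
C=2\eta D\Big(\max_{\|g_i\|=1}\ \frac14\sum_{\{i,j\}\in E}\|g_i-g_j\|^2\Big)^{1/2},\qquad C_h=\eta D\sum_i\sqrt{\deg(i)}.
\]
The inner maximum is the Goemans--Williamson relaxation of the maximum cut \cite{GW}. It equals $|E|$ on a bipartite graph, so an even cycle has $C_h/C=\sqrt{p/2}$. For $b=\m0$, FS-rALM exchanges vectors only between neighbors, while the lower bound allows every block to hear every message. For this error measure, global communication thus brings no worst-case gain in the regime of Corollary \ref{exact}.

Finally, we remove the structural assumption from the convex, not strongly convex, cases of the bounds of Arjevani and Shamir for unrelated local functions \cite[Theorems 1 and 2]{AS}.

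\begin{corollary}\label{finite}
Suppose two machines hold convex functions $f_1,f_2$ on $\C R^d$ and minimize $\frac12(f_1+f_2)$ over the unit ball. They use $T$ rounds of arbitrary $B_d$-bit messages, where $(\ln B_d)/d\to0$, and then one machine outputs a point. For every $\epsilon>0$ and all large $d$, the worst-case expected objective gap is at least $\frac{1}{2(T+2)}-\epsilon$ for $1$-Lipschitz functions, and at least $\frac1{8(T+2)^2}-\epsilon$ for functions with $1$-Lipschitz gradients.
\end{corollary}
Proof. Take $A=[1,-1]$ and $D_1=D_2=\eta=1$, so that $C=2$. Use the instances of Theorem \ref{lower} for $T+1$ rounds and messages of $\max\{B_d,d^2\}$ bits. Let $e_i=\operatorname{dist}(\cdot,\C X_i)$, and take $f_i=e_i$ or $f_i=e_i^2/2$. The optimal value is zero. In one extra round, the output $x$ is broadcast to within $o(1)$, and each machine projects the broadcast point onto its set. The two projections are at distance at most $e_1(x)+e_2(x)+o(1)$. By Theorem \ref{lower}, for any $\epsilon'\in(0,1)$, we get $e_1(x)+e_2(x)\ge\frac{1-\epsilon'}{T+2}-o(1)$ with probability at least $1-\epsilon'$. Both claims follow, the second by $e_1^2+e_2^2\ge(e_1+e_2)^2/2$. \qed

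\section{Appendix: slow instances for PD-rALM}

We show that the constant $C_h$ describes the actual behavior of PD-rALM.

\begin{theorem}\label{slow}
Let $d\ge n$ and $2(T+1)\ge p^2$. For every choice of the parameters in (\ref{harm}), there is an instance with $b=\m0$ on which PD-rALM, started at $\m w^0=\m0$, satisfies
\[
\Err(\m x)\ge\frac{C_h}{32(T+1)}\qquad\text{for every }\m x\in\operatorname{conv}\{\widetilde{\m x}^0,\ldots,\widetilde{\m x}^T\}.
\]
\end{theorem}
Proof. Assume $C_h>0$, let $U$ with $d$ columns attain $C_h$, and put $\Theta=2(T+1)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\|U\|_M^2\,\frac{\eta^2}s\ge\eta^2\Big(\sum_ir_i\|A_iU_i\|^2\Big)\Big(\sum_i\frac1{r_i}\Big)\ge C_h^2.
\end{equation}

\textbf{Case 1}: $\|U\|_M^2\ge C_h$. Let $\C X_i$ be the segment $[\m0,U_i]$, and let $\theta_i(\m x_i)=-\alpha\langle M_iU_i,\m x_i\rangle$ with $\alpha=1/(2\Theta)$. Since $AU=\m0$, induction gives
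\[
\lambda^k=\m0,\qquad\m x^k=k\gamma\alpha U,\qquad\widetilde{\m x}^k=(k\gamma+1)\alpha U\qquad(k\le T),
\]
where $(k\gamma+1)\alpha\le\frac12$. The point $U$ is feasible. So every convex combination has error at least $\frac\alpha2\|U\|_M^2\ge C_h/(4\Theta)$.

\textbf{Case 2}: $\|U\|_M^2<C_h$. By (\ref{cs}), $s\le\eta^2/C_h$. Choose $j$ with $\|A_jU_j\|\ge C_h/(p\eta)$, and put
\[
\zeta=\frac{C_h}{4\eta\Theta},\qquad\alpha=\frac\zeta{\|A_jU_j\|}\le\frac p{4\Theta},\qquad e=\alpha U_j.
\]
Then $\|A_je\|=\zeta$. Since $\Theta\ge p^2$, we have $\alpha\le1$ and $\|e\|_{M_j}^2\le\alpha^2C_h\le C_h/(16\Theta)$. Let $\C X_i=\{\m0\}$ and $\theta_i=0$ for $i\ne j$, and let
\[
\C X_j=[\m0,e],\qquad\theta_j(\m x_j)=-\langle M_je+2s\Theta A_j\tr A_je,\ \m x_j\rangle.
\]
The only feasible point is $\m0$.

We claim that $\widetilde{\m x}_j^k=e$ for all $k\le T$. If this holds before step $k$, then
\[
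\m x_j^k=\xi_ke,\qquad\lambda^k=-\gamma s\sum_{l<k}(2-\xi_l)A_je,\qquad\text{where }\xi_l=1-(1-\gamma)^l\in[0,2].
\]
So $-\langle\lambda^k,A_je\rangle\le2s\Theta\zeta^2$. The derivative of the subproblem objective at $e$ in the direction $e$ is
\[
-2s\Theta\zeta^2-\langle\lambda^k,A_je\rangle-\xi_k\|e\|_{M_j}^2\le0,
\]
which proves the claim. All the points $\widetilde{\m x}^k$ therefore coincide, and their error is
\[
\eta\zeta-2s\Theta\zeta^2-\|e\|_{M_j}^2\ge\frac{C_h}{\Theta}\Big(\frac14-\frac18-\frac1{16}\Big)=\frac{C_h}{32(T+1)}.
\]
This completes the proof. \qed

\end{document}
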